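# Community Detection in Dynamic and Heterogeneous Networks with Unknown Periods of Activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communities that are common to all snapshots of a dynamic network are often active only part of the time, and the analyst rarely knows when. The usual practice is to add up the snapshots, possibly with weights. We ask whether a fast method can do better. We consider an assortative, degree-balanced block model with any fixed number of communities and node types, persistent edges, and an arbitrary family of possible activity schedules. If a list of $N=e^{o(n)}$ weightings brings every schedule above a Kesten–Stigum threshold, the communities can be weakly recovered in time $Nn^{O(1)}$. Conversely, if no list of $n^{O(D)}$ weightings comes within a factor $1-\eta$ of the same threshold, then all polynomials of degree $D$ fail. In the low-degree sense, searching over weighted sums is therefore optimal for every family of schedules, with a sharp constant. The proof rests on the sifting method of Kelley and Meka. For Lipschitz activity and total degree $\Delta$, the mean squared community strength required is of order $\Delta^{-3/4}$ for the unweighted sum and $\Delta^{-5/6}$ for the best fast method, while $\Delta^{-1}$ suffices with unlimited computation.

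## 1 Introduction

Community detection seeks groups of nodes that interact more among themselves than with the rest of a network; see Abbe (2017) for a review. Many networks are recorded repeatedly and contain nodes of several types, such as the users and businesses of a review platform. Their groups may be stable although their activity is not. Skiers and ski resorts, for example, form a community that is visible only in some weeks of the year.

Zhang, Zhang and Dai (2022), building on Zhang and Cao (2017), proposed to find such common communities from a modularity matrix summed over time. Their consistency theorem allows each snapshot to be very sparse, and they remark that a community can be identified even if it is active only briefly. This raises a quantitative question. Suppose that a fraction $\delta$ of the snapshots is active. The signal-to-noise ratio of the sum is proportional to $\delta^2$, whereas that of an analyst who knows the active snapshots is proportional to $\delta$. How much of this loss can a fast method recover, and how does the answer depend on what is known about the activity?

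Earlier work treats particular cases. With known parameters, the snapshots act as edge labels and a Kesten–Stigum threshold is available (Heimlicher et al., 2012; Stephan and Massoulié, 2022). See Gong et al. (2026) and Li (2026) for recent thresholds in multilayer models. Huang et al. (2023) choose layer weights from the data, and Taylor et al. (2017) study aggregation when a community is present in only some layers. When layers may be either assortative or disassortative, summation fails but squared adjacency matrices succeed (Lei and Lin, 2023). Lei et al. (2024) proved a low-degree lower bound for that setting. It relies on cancellation between the two kinds of layers, which cannot occur when every snapshot is assortative.

In this paper, we answer the question for every family of assortative, degree-balanced activity schedules. The answer is a covering number: the least number of weightings needed so that each schedule in the family is above the Kesten–Stigum threshold for one of them. Theorem 1 gives an algorithm whose running time is this number times a polynomial. Theorems 2 and 3, our main results, show that low-degree polynomials cannot improve on it. No independence, smoothness or symmetry of the activity is assumed, and each pair of communities and each edge type may follow its own schedule.

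Several tools are borrowed. The algorithm uses self-avoiding paths (Massoulié, 2014), together with color coding (Alon et al., 1995) and validation as in Hopkins and Steurer (2017). The reduction of a low-degree bound to an overlap calculation follows Bandeira et al. (2021). Lemma S3 adapts the sifting and spectral positivity arguments of Kelley and Meka (2023), which were developed for matrices by Kelley et al. (2024) and Abboud et al. (2024). Our contribution is to show that assortativity makes these arguments applicable to activity schedules, where they turn a large low-degree advantage into a successful weighting with no loss in the threshold.

Section 2 defines the weighted modularity matrix, and Section 3 gives the algorithm. Section 4 introduces the model and states the theorems. Section 5 works out two examples, and Section 6 discusses limitations. All proofs are in the supplement.

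## 2 Community Detection with Weighted Modularity

### 2.1 Notation

Let $[m]=\{1,\ldots,m\}$. We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product.

There are $n$ nodes. Node $i$ has an observed type $l_i\in[L]$ and a hidden label $c_i\in[K]$, and we put $x_i=(l_i,c_i)$. Type $l$ has frequency $\omega_l>0$, and its labels have frequencies $\pi^{[l]}_a>0$. We observe adjacency matrices $A(1),\ldots,A(S)$ and set $A(0)=0$. The baseline probability of a new edge between types $l$ and $l'$ at time $s$ is $p^{[ll']}(s)=p^{[l'l]}(s)$. It may be zero, as in multipartite networks. We treat $\omega$, $\pi$ and $p$ as known.

A *schedule* $V$ consists of $K\times K$ matrices $V^{[ll']}(s)=V^{[l'l]}(s)^\top$, for $l,l'\in[L]$ and $s\in[S]$, such that
$$
V^{[ll']}(s)\,\pi^{[l']}=0,\qquad -1\le V^{[ll']}_{ab}(s)\le0\quad(a\ne b).\tag{1}
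$$
Its entries are relative departures from the baseline. The first condition says that expected degrees do not reveal the labels. The second is assortativity, imposed on each snapshot. Zero entries are allowed, so communities may be inactive. The diagonal entries are nonnegative and bounded, and the schedules form a convex set.

### 2.2 Weighted modularity matrix

Put $\hat V^{[ll']}(s)=\operatorname{diag}(\pi^{[l]})^{1/2}\,V^{[ll']}(s)\operatorname{diag}(\pi^{[l']})^{1/2}$. For schedules $W$ and $V$, let $\mathcal K(W,V)$ be the symmetric $LK^2\times LK^2$ matrix with blocks
$$
\mathcal K(W,V)^{[ll']}=n\sqrt{\omega_l\omega_{l'}}\sum_{s=1}^S p^{[ll']}(s)\,\hat W^{[ll']}(s)\otimes\hat V^{[ll']}(s).
$$
A *weighting* is a schedule $W$ with $\|\mathcal K(W,W)\|\ge1/2$. It should be thought of as a guess of $V$. Its weighted modularity matrix has the $K\times K$ blocks
$$
\mathcal M_{ij}=\sum_{s=1}^S\hat W^{[l_il_j]}(s)\,\{1-A_{ij}(s-1)\}\{A_{ij}(s)-p^{[l_il_j]}(s)\}.\tag{2}
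$$
Compared with the integrated modularity matrix of Zhang, Zhang and Dai (2022), this uses weights, counts only new edges, and centers at the baseline. Its signal-to-noise ratio under $V$ is
$$
\mathrm{SNR}(W,V)=\frac{\|\mathcal K(W,V)\|^2}{\|\mathcal K(W,W)\|}.
$$
A list $\mathcal W$ of weightings *covers $V$ at level $z$* if $\mathrm{SNR}(W,V)\ge z$ for some $W\in\mathcal W$. For a family $\mathcal V$ of schedules, $N(\mathcal V,z)$ denotes the least size of a list that covers all its members at level $z$. It is infinite if there is no such list.

## 3 Searching over Weightings

Fix $\eta\in(0,1/2]$. Let $\gamma=\eta/5$, and let $\ell$ be the least odd integer with $(1+\eta/2)^\ell\ge n$. Put $\varphi=(\ell+1)!/(\ell+1)^{\ell+1}$. Given a coloring of the nodes, a path is *colorful* if its nodes have distinct colors.

> **Algorithm 1.**
>
> **Input:** $A(1),\ldots,A(S)$, the node types, and a list $\mathcal W$ of weightings.
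>
> **Step 1:** Independently for each pair, set $\chi_{ij}=\chi_{ji}=0$ (held out) with probability $\gamma$, and $1$ otherwise. Draw $R=\lceil1/\varphi\rceil$ uniform colorings of the nodes with $\ell+1$ colors.
>
> **Step 2:** For each $W\in\mathcal W$, carry out Steps 2.1–2.3.
>
> **Step 2.1:** Rescale $W$ so that $\|\mathcal K(W,W)\|=1$. Compute (2) and $B_{ij}=\chi_{ij}\mathcal M_{ij}/(1-\gamma)$.
>
> **Step 2.2:** For a path $P=(i_0,\ldots,i_\ell)$, write $B_P=B_{i_0i_1}\cdots B_{i_{\ell-1}i_\ell}$. Let $Z_{ij}$ be $(R\varphi)^{-1}$ times the sum of $B_P$ over the $R$ colorings and all colorful paths with $\ell$ edges from $i$ to $j$.
>
> **Step 2.3:** For $a,b\in[K]$ and $t\ge0$, form the candidate array
> $$F_{ij}=1(i<j)\,(1-\chi_{ij})\operatorname{sign}\{(Z_{ij})_{ab}\}\,1\{|(Z_{ij})_{ab}|>t\},$$
> and give it the score $n^{-1}\sum_{i<j}F_{ij}(\mathcal M_{ij})_{ab}$.
>
> **Step 3:** Take the candidate $F$ with the highest score. Draw $i\in[n]$ and $\varsigma\in\{-1,1\}$ uniformly.
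>
> **Output:** The set $\hat{\mathcal C}=\{j:F_{ij}=\varsigma\}$.

**Remark 1 (time complexity).** Sums over colorful paths are computed by dynamic programming over the $2^{\ell+1}$ sets of colors, and $1/\varphi\le e^{\ell+1}$. For each $(W,a,b)$, the thresholds $t$ give at most $n^2$ distinct arrays. When $S$ is polynomial in $n$, the algorithm therefore takes $|\mathcal W|\,n^{O(1)}$ arithmetic operations, with an exponent that depends on $\eta$.

## 4 Optimality

We use the following version of the model of Zhang, Zhang and Dai (2022).

**Dynamic heterogeneous stochastic block model with schedule $V$**

1. The $x_i$ are independent, and $x_i=(l,a)$ with probability $\omega_l\pi^{[l]}_a$.

2. Given these, for $i<j$,
$$A_{ij}(s)=u_{ij}(s)A_{ij}(s-1)+\{1-u_{ij}(s)\}\,\xi_{ij}(s),$$
where the $u$'s and $\xi$'s are independent Bernoulli variables with
$$\mathbb E\,u_{ij}(s)=\alpha,\qquad \mathbb E\,\xi_{ij}(s)=\frac{p^{[l_il_j]}(s)\{1+V^{[l_il_j]}_{c_ic_j}(s)\}}{1-\alpha}.$$

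3. The quantities $L,K,\omega,\pi$ and $\alpha\in[0,1)$ are fixed, $S\le n^{C_0}$ for a fixed $C_0$, and all baselines are at most $\rho=\rho_n\to0$.

In their notation, $p(1+V)$ equals $\theta(t_s)-\alpha\theta(t_{s-1})$. Throughout, $n$ is sufficiently large. The letters $C$ and $\kappa$ denote positive constants that depend only on $\eta$ and the fixed quantities, and may change from line to line.

Let $h_{la}(x_i)=1(l_i=l)\{1(c_i=a)-\pi^{[l]}_a\}$. The overlap of a set of nodes $\mathcal C$ with the communities is
$$
\operatorname{ov}(\mathcal C)=\max_{l,a}\frac1n\Big|\sum_{i\in\mathcal C}h_{la}(x_i)\Big|.
$$
A set chosen without looking at the edges has expected overlap $O(n^{-1/2})$. *Weak recovery* means that the expected overlap stays bounded away from zero.

**Theorem 1.** *Suppose that $\log|\mathcal W|=o(n)$. For every schedule $V$ that $\mathcal W$ covers at level $1+\eta$, the output of Algorithm 1 satisfies $\mathbb E\operatorname{ov}(\hat{\mathcal C})\ge\kappa$.*

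For the converse we use the low-degree framework (Hopkins and Steurer, 2017; Kunisky et al., 2022). In it, polynomials of degree $D$ stand in for algorithms with running time $n^{O(D)}$, up to logarithmic factors in the exponent.

Let $\mathbb E_\Pi$ refer to the model with $V$ drawn from a prior $\Pi$, independently of the $x_i$. Let $\|f\|_0$ be the $L^2$ norm under $V=0$. Define $\mathrm{Adv}_D(\Pi)$ as the least number such that
$$
|\mathbb E_\Pi f|\le \mathrm{Adv}_D(\Pi)\,\|f\|_0,\qquad
\big|\mathbb E_\Pi\{f\,h_{la}(x_i)h_{la}(x_j)\}\big|\le\frac{\mathrm{Adv}_D(\Pi)}{\sqrt n}\,\|f\|_0\tag{3}
$$
for all $i\ne j$, all $l,a$, and all polynomials $f$ of degree at most $D$ in the entries of $A(1),\ldots,A(S)$. The coefficients of $f$ may depend on the node types.

Suppose that $\mathrm{Adv}_D(\Pi)$ is bounded. The first inequality is then the usual low-degree obstruction to testing for communities. The second is an obstruction to recovering them: a method that achieves weak recovery yields bounded functions $1(i,j\in\hat{\mathcal C})$, one of which violates it by a factor of order $\sqrt n$.

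**Theorem 2.** *There is a constant $C$ with the following property. Let $1\le D\le n/C$, and let $\Pi$ be any prior on schedules such that*
$$
\Pi\{V:\mathrm{SNR}(W,V)\ge1-\eta\}\le n^{-CD}\quad\text{for every weighting }W.\tag{4}
$$
*Then $\mathrm{Adv}_D(\Pi)\le C$.*

Condition (4) concerns only weighted sums of snapshots. The conclusion concerns all polynomials of degree $D$, including those that combine many snapshots nonlinearly to locate the active periods. It leads to the following dichotomy.

**Theorem 3.** *There is a constant $C$ such that the following hold for $1\le D\le n/C$.*

*(a) For every family $\mathcal V$ of schedules, either $N(\mathcal V,1-\eta)\le n^{CD}$, or some prior $\Pi$ supported on $\mathcal V$ has $\mathrm{Adv}_D(\Pi)\le C$.*

*(b) For every prior $\Pi$, there is a list of at most $n^{CD}$ weightings such that the set $\mathcal R$ of schedules not covered at level $1-\eta$ satisfies $\Pi(\mathcal R)\le1/n$ or $\mathrm{Adv}_D\{\Pi(\cdot\mid\mathcal R)\}\le C$.*

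Thus time $N(\mathcal V,1+\eta)\,n^{O(1)}$ suffices when this covering number is $e^{o(n)}$. Degree of order $\min\{n,\log N(\mathcal V,1-\eta)/\log n\}$ is necessary. Both statements hold for arbitrarily small $\eta$.

For a known schedule, Theorem 1 with $W=V$ and Lemma S2 place the threshold at $\|\mathcal K(V,V)\|=1$. We call this the oracle threshold.

## 5 Examples

Take $L=1$, two equally likely communities, and $p(s)=\lambda/n$. A schedule is then a vector $\epsilon\in[0,1]^S$. New edges appear with probability $\lambda(1+\epsilon_s)/n$ within communities and $\lambda(1-\epsilon_s)/n$ between them. A weighting is a vector $w\in[0,1]^S$ with $\lambda\|w\|^2\ge1/2$, and
$$
\mathrm{SNR}(w,\epsilon)=\lambda\langle w,\epsilon\rangle^2/\|w\|^2 .
$$

### 5.1 Bursts of activity

Let $\phi_1,\ldots,\phi_B\in[0,1]^S$ be possible bursts, with disjoint supports and a common strength $g=\lambda\|\phi_b\|^2\le1$. Exactly $k$ of them occur, so that $\epsilon=\sum_{b\in T}\phi_b$ for an unknown set $T$ of size $k$. Put $G=g^{-1}\log(eB/k)$.

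**Corollary 1.**

*(a) If $gk^2/B\ge1+\eta$, weak recovery is possible in polynomial time.*

*(b) If $gk\ge1+\eta$ and $G=o(n)$, it is possible in time $e^{O(G)}n^{O(1)}$.*

*(c) If $gk^2/B\le1-2\eta$, the uniform prior on $T$ has $\mathrm{Adv}_D\le C$ for $1\le D\le\kappa\min(G/\log n,\,n)$.*

This makes precise when brief activity is enough. If the activity comes in a few strong bursts, part (b) reaches the oracle threshold $gk=1$ in polynomial time, however short the bursts are.

Suppose instead that a fraction $\delta$ of single snapshots is active with strength $\epsilon_0$, and that $\lambda\epsilon_0^2\le n^{-\kappa}$. Then the low-degree threshold is $\lambda S\epsilon_0^2\delta^2=1$, which is exactly that of the unweighted sum. The oracle threshold is $\lambda S\epsilon_0^2\delta=1$. The trade-off in part (b) resembles the one for sparse principal components (Ding et al., 2024).

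### 5.2 Smooth activity

Let $\Delta=\lambda S$ be the total degree, and assume that $n^{\kappa_0}\le\Delta\le\min(n,S)$ for a fixed $\kappa_0>0$. Consider the family
$$
\mathcal V(\varrho)=\big\{\epsilon\in[0,1]^S:\ |\epsilon_{s+1}-\epsilon_s|\le1/S,\ \ \|\epsilon\|^2/S\ge\varrho\big\}.
$$

**Corollary 2.**

*(a) If $\varrho\ge(1+\eta)/\Delta$, weak recovery over $\mathcal V(\varrho)$ is possible in time $\exp\{O(\sqrt\Delta)\}$.*

*(b) If $\varrho\ge6\Delta^{-5/6}$, it is possible in polynomial time.*

*(c) Fix $\beta\in(0,1/6)$. If $\varrho\le\kappa\Delta^{-5/6-\beta}$, some prior on $\mathcal V(\varrho)$ has $\mathrm{Adv}_D\le C$ for $1\le D\le\kappa\Delta^{3\beta}$.*

For comparison, a single tent of height $y$ has mean square of order $y^3$, and its unweighted sum has signal-to-noise ratio of order $\Delta y^4$. Constant weights therefore need $\varrho$ of order at least $\Delta^{-3/4}$ to cover the family.

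## 6 Discussion

The sign condition in (1) cannot be dropped. If the $\epsilon_s$ are independent and uniform on $\{-1/2,1/2\}$, any fixed weights, of either sign, reach $\mathrm{SNR}\ge1/2$ with probability at most $2e^{-1/\lambda}$. Yet the method of Lei and Lin (2023) succeeds for small $\lambda$ once $\lambda^2S\gg\log n$.

The results have several limitations. The lower bounds are unconditional statements about polynomials, normalized under the null model as in (3). They are evidence of hardness for other algorithms, but not a proof of it. Algorithm 1 takes its list as input, and Theorem 3 does not construct that list efficiently for an arbitrary family. We have also studied weak recovery rather than consistency. Finally, when activity changes expected degrees, the degree sequences are a further source of information, and the corresponding characterization remains open.

# Supplementary Materials

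Sections S1–S3 prove Theorems 1–3, and Section S4 proves the corollaries. We omit type superscripts when they are clear.

We first record some consequences of (1). To a schedule $V$, associate the $S\times J$ matrix $v$, where $J=L^2K^2$, with entries
$$
v_{s,(l,l',a,b)}=\{np^{[ll']}(s)\}^{1/2}\,|\hat V^{[ll']}_{ab}(s)|\in[0,\sqrt n].
$$
The sign of $\hat V_{ab}$ is determined by whether $a=b$. Hence $V\mapsto v$ preserves convex combinations, and $\mathcal K(W,V)$ is a fixed linear function of $w^\top v$.

By (1), $\operatorname{tr}\hat V^{[ll']}(s)\ge\kappa\|V^{[ll']}(s)\|$. Taking the trace of each block of $\mathcal K$ gives
$$
n\sum_{l,l',s}p^{[ll']}(s)\,\|W^{[ll']}(s)\|\,\|V^{[ll']}(s)\|\le C\|\mathcal K(W,V)\|.\tag{S1}
$$
In particular, $\|w\|_F^2\le C\|\mathcal K(W,W)\|$. For every weighting $W$ it follows that
$$
|\mathrm{SNR}(W,V)^{1/2}-\mathrm{SNR}(W,V')^{1/2}|\le C\|v-v'\|_F.\tag{S2}
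$$

## S1 Proof of Theorem 1

Rescale the weightings as in Step 2.1. The factor is at most $\sqrt2$, so their entries remain bounded. For a rescaled $W$, put $\vartheta=\|\mathcal K(W,V)\|=\mathrm{SNR}(W,V)^{1/2}$.

Given the $x_i$ and the past, the scalar factor in the $s$th term of (2) has mean $\{1-A_{ij}(s-1)\}p(s)V_{c_ic_j}(s)$. Its variance is at most $p(s)\{1+V_{c_ic_j}(s)\}$. Write $\mathcal M_{ij}=\mathcal N_{ij}+\mathcal D_{ij}$ for the resulting decomposition into a martingale and a drift. By (S1),
$$
\|\mathcal D_{ij}\|\le C\vartheta/n.\tag{S3}
$$

Define the matrix-valued kernels
$$
\mu(x_i,x_j)=n\,\mathbb E(\mathcal M_{ij}\mid x_i,x_j),\qquad
\mu_0(x_i,x_j)=n\sum_sp(s)V_{c_ic_j}(s)\hat W(s).
$$
Given the $x_i$, an edge is present at any given time with probability at most $C\rho$. Hence (S1) gives $\|\mu_0\|\le C\vartheta$ and $\|\mu-\mu_0\|\le C\rho\vartheta$ pointwise.

Let $\mathcal T$ be the self-adjoint operator $(\mathcal Tf)(x)=\mathbb E\{\mu(x,x_j)f(x_j)\}$ on $\mathbb R^K$-valued functions, with the $L^2$ inner product given by the law of $x_j$. With $\mu_0$ in place of $\mu$, its matrix in an orthonormal basis is $\mathcal K(W,V)$. Therefore
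$$
\tau:=\|\mathcal T\|=\vartheta\{1+O(\rho)\}.
$$

**Lemma S1.** *If $\vartheta^2\ge1+\eta$, then for $i\ne j$,*
$$
\mathbb E\langle Z_{ij},\mu(x_i,x_j)\rangle\ge\frac{\tau^{\ell+1}}{2n},\qquad
\mathbb E\|Z_{ij}\|_F^2\le\frac{C\tau^{2\ell}}{n^2}.
$$

*Proof.* We have $Z_{ij}=\sum_P\zeta_PB_P$, summed over self-avoiding paths with $\ell$ edges from $i$ to $j$. The coefficients $\zeta_P\ge0$ depend only on the colorings. They satisfy $\mathbb E\zeta_P=1$ and $\mathbb E\zeta_P\zeta_{P'}\le1+(R\varphi)^{-1}\le2$.

*First moment.* Let $P$ be a self-avoiding path with $m$ edges. Given $x$ at its two ends, the mean of $B_P$ is $n^{-m}$ times the kernel of $\mathcal T^m$. Its entries are thus at most $C(\tau/n)^m$ in absolute value. There are $\{1+o(1)\}n^{\ell-1}$ paths from $i$ to $j$, so
$$
\mathbb E\langle Z_{ij},\mu(x_i,x_j)\rangle=\{1+o(1)\}\,n^{-1}\operatorname{tr}\mathcal T^{\ell+1}.
$$
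Since $\ell+1$ is even, the first claim follows.

*Second moment of one path.* Let $Q=(Q_l)_{l\in[L]}$ be positive semidefinite $K\times K$ matrices, and put $|Q|^2=\sum_l\omega_l\|Q_l\|_F^2$. We have
$$
\mathcal MQ_l\mathcal M^\top\preceq(1+n^{-1/2})\,\mathcal NQ_l\mathcal N^\top+(1+n^{1/2})\,\mathcal DQ_l\mathcal D^\top .
$$
Martingale increments are orthogonal, and by (1) the factor $1+V_{c_ic_j}(s)$ averages to one over $c_j$. Together with (S3), this gives $n\,\mathbb E(B_{ij}Q_{l_j}B_{ij}^\top\mid x_i)\preceq\Phi(Q)_{l_i}$, where
$$
\Phi(Q)_l=\frac{1+n^{-1/2}}{1-\gamma}\;n\sum_{l',s}\omega_{l'}\,p^{[ll']}(s)\,\hat W^{[ll']}(s)Q_{l'}\hat W^{[ll']}(s)^\top+\frac{C\vartheta^2}{\sqrt n}\,|Q|\,I .
$$
In the norm $|\cdot|$, the map $Q\mapsto n\sum_{l',s}(\cdots)$ has operator norm $\|\mathcal K(W,W)\|=1$. Put $r_0=(1+\eta/2)^{-1}$. Since $(1-\gamma)\vartheta^2\ge1+0.7\eta$, we obtain $|\Phi(Q)|\le r_0\tau^2|Q|$. Iterating from one end of a path with $m$ edges gives
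$$
\mathbb E\|B_P\|_F^2\le C(r_0\tau^2/n)^m.\tag{S4}
$$
Conditioning on $x$ at the two ends changes only the constant.

*Pairs of paths.* Let $P$ and $P'$ both go from $i$ to $j$. Their common nodes and edges form $k+1$ disjoint paths, possibly single nodes, with $m$ edges in total. Each of $P$ and $P'$ joins these common pieces by $k$ private segments. Their union has $2\ell-m-k-1$ nodes other than $i$ and $j$.

Condition on $x$ at the ends of the common pieces, and expand $\langle B_P,B_{P'}\rangle$ in the matrix indices at these nodes. All pieces and segments are now independent. A private segment contributes an entry of its conditional mean. A common piece contributes the conditional mean of a product of two entries of its matrix, which is bounded by (S4). Hence
$$
|\mathbb E\langle B_P,B_{P'}\rangle|\le C^{k+1}(\tau/n)^{2(\ell-m)}(r_0\tau^2/n)^m .
$$
All pairs with a given intersection pattern thus contribute at most $C^{k+1}\tau^{2\ell}n^{-k-1}r_0^m$. There are three cases.

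- If $k=0$, then $P=P'$ and $r_0^m=r_0^\ell\le1/n$.
- If $k=1$, the pattern is determined by the lengths of the common prefix and suffix, and $\sum_m(m+1)r_0^m\le C$.
- If $k\ge2$, there are at most $(\ell+1)^{4(k+1)}$ patterns, since it suffices to locate the ends of each piece on each path. These contribute $o(\tau^{2\ell}/n^2)$ in total.

This proves the second claim. ∎

*A good candidate.* Let $W$ be the member of $\mathcal W$ with the largest $\vartheta$, and call this value $\vartheta_*$. By Lemma S1, there are $a,b$ such that $z=n\tau^{-\ell}(Z_{ij})_{ab}$ satisfies
$$
\mathbb E\{z\,\mu(x_i,x_j)_{ab}\}\ge\tau/(2K^2),\qquad\mathbb Ez^2\le C.
$$
Write $z=\int_0^\infty\operatorname{sign}(z)1(|z|>t)\,dt$. The range $t>t_0$ contributes at most $C\tau/t_0$ to the first expectation. Taking $t_0$ to be a large constant, we find a nonrandom $t\le t_0$ with
$$
\mathbb E\{\operatorname{sign}(z)1(|z|>t)\,\mu(x_i,x_j)_{ab}\}\ge\kappa\vartheta_*.
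$$
By exchangeability, the same $a,b,t$ work for every pair.

Define the *value* of any candidate as $n^{-2}\sum_{i<j}F_{ij}\,\mu(x_i,x_j)_{ab}$, using its own $W,a,b$. All values are at most $C\vartheta_*$ in absolute value. The paths in $Z_{ij}$ do not use the pair $ij$, so $\chi_{ij}$ is independent of $(Z_{ij},x_i,x_j)$. The candidate just found therefore has expected value at least $\kappa\vartheta_*$.

*Validation.* Condition on the $x_i$, on Step 1, and on the pairs that are not held out. This fixes all candidates, and the conditional mean of each score is its value.

The martingale $\sum_{i<j}F_{ij}(\mathcal N_{ij})_{ab}$, revealed one pair and one time at a time, has bounded increments. By (S1), its predictable variation is at most $Cn$. For $\varepsilon\in(0,1)$, Freedman's (1975) inequality shows that it exceeds $\varepsilon n$ in absolute value with probability at most $2e^{-\kappa\varepsilon^2n}$.

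The drifts are independent across pairs. By (S3) and Hoeffding's inequality, their contribution to the score deviates from its mean by $\varepsilon\vartheta_*$ with probability at most $2e^{-\kappa\varepsilon^2n^2}$.

There are $e^{o(n)}$ candidates, so with probability $1-o(1)$ all scores are within $o(\vartheta_*)$ of their values. The selected candidate thus has expected value at least $\kappa\vartheta_*$.

*Rounding.* By (1), for each $x$ the function $\mu_0(x,\cdot)_{ab}$ is a linear combination of the functions $h_{la'}$, with coefficients at most $C\vartheta_*$. The value of any candidate is therefore at most
$$
\frac{C\vartheta_*}{n}\sum_{i=1}^n\sum_{\varsigma=\pm1}\operatorname{ov}(\{j:F_{ij}=\varsigma\})+C\rho\vartheta_* .
$$
Taking expectations for the selected candidate gives $\mathbb E\operatorname{ov}(\hat{\mathcal C})\ge\kappa$. ∎

## S2 Proof of Theorem 2

We first bound the advantage by the overlap of two independent schedules.

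**Lemma S2.** *For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for every prior $\Pi$ and every $D\le n/C_\varepsilon$,*
$$
\mathrm{Adv}_D(\Pi)^2\le C_\varepsilon\sum_{d=0}^D(1+\varepsilon)^d\,\mathbb E\|\mathcal K(V,V')\|^d,
$$
*where $V$ and $V'$ are independent draws from $\Pi$.*

*Proof.* Let $H(x)$ be either $1$ or $h_{la}(x_1)h_{la}(x_2)$. Write $e=(i,j,s)$, $p_e=p^{[l_il_j]}(s)$, $V_e=V^{[l_il_j]}_{c_ic_j}(s)$ and $q_e=p_e/(1-\alpha)$.

Given the types and the $u$'s, each $A_{ij}(s)$ is zero or a single variable $\xi_e$ with $u_e=0$. So $f$ has degree at most $D$ in these variables, and we may discard those with $q_e=0$. Under $V=0$, the products of distinct factors $(\xi_e-q_e)/\{q_e(1-q_e)\}^{1/2}$ form an orthonormal basis. Given $V$ and the labels, the factors are independent with means $\{q_e/(1-q_e)\}^{1/2}V_e$.

A given set of $d$ indices has $u_e=0$ throughout with probability $(1-\alpha)^d$. The Cauchy–Schwarz inequality therefore gives
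$$
\frac{\{\mathbb E_\Pi(fH)\}^2}{\|f\|_0^2}\le\sum_{d=0}^D(1+C\rho)^d\sum_{|E|=d}\mathbb E\Big[\mathbb E\Big\{H\prod_{e\in E}p_e^{1/2}V_e\Bigm|l_1,\ldots,l_n\Big\}^2\Big],
$$
where $E$ ranges over sets of triples with $i<j$. Every term is a square. We may thus replace the inner sum by $(2^dd!)^{-1}$ times the sum over all $d$-tuples from $[n]^2\times[S]$.

Let $x'_i=(l_i,c'_i)$ have the same types as $x_i$ and independent labels. The bound becomes
$$
\sum_{d=0}^D\frac{(1+C\rho)^d}{d!}\,\mathbb E\Big[H(x)H(x')\Big\{\frac12\sum_{i,j,s}p(s)\,V_{c_ic_j}(s)\,V'_{c'_ic'_j}(s)\Big\}^d\Big].\tag{S5}
$$

Define $\psi(l,c)\in\mathbb R^K$ by $\psi(l,c)_a=\{1(c=a)-\pi^{[l]}_a\}/(\pi_a^{[l]})^{1/2}$. With $\mathbf e_l$ the coordinate vectors of $\mathbb R^L$, put
$$
U=n^{-1/2}\sum_{i=1}^n\omega_{l_i}^{-1/2}\,\mathbf e_{l_i}\otimes\psi(x_i)\otimes\psi(x'_i).
$$
By (1), $V_{c_ic_j}(s)=\psi(x_i)^\top\hat V(s)\psi(x_j)$. Hence the quantity in braces in (S5) equals $U^\top\mathcal K(V,V')U/2$.

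For the second choice of $H$, put $z_i=h_{la}(x_i)h_{la}(x'_i)$. By exchangeability, we may replace $H(x)H(x')=z_1z_2$ in (S5) by
$$
\frac{(\sum_iz_i)^2-\sum_iz_i^2}{n(n-1)}.
$$
This is at most $(1+\|U\|^2)/(n-1)$ in absolute value. Since $U$ is independent of $(V,V')$ and $\rho\to0$, it remains to show, for any $\varepsilon>0$, that
$$
\mathbb E\big\{(1+\|U\|^2)(\|U\|^2/2)^d/d!\big\}\le C_\varepsilon(1+\varepsilon)^d\qquad(d\le n/C_\varepsilon).\tag{S6}
$$

The summands of $U$ are independent, bounded and centered. They have fixed dimension and covariance at most $I$. Fix $b$ with $1/(1+\varepsilon)<b<1$. Bernstein's inequality on a sufficiently fine net of the unit sphere gives $\delta>0$ such that
$$
\mathbb P(\|U\|>t)\le C_\varepsilon e^{-bt^2/2}\qquad(0\le t\le\delta\sqrt n).
$$
On the event $\|U\|\le\delta\sqrt n$, the inequality $y^d/d!\le(1+\varepsilon)^de^{y/(1+\varepsilon)}$ gives a contribution of at most $C_\varepsilon(1+\varepsilon)^d$. Since $\|U\|^2\le Cn$ always, the complement contributes at most $C_\varepsilon n\,(Cn)^de^{-b\delta^2n/2}/d!$. This is bounded when $d/n$ is small enough, which proves (S6). ∎

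The next lemma finds a large part of any prior on which the overlap is nearly constant. For probability measures, $\mu\le R\nu$ means that $\mu$ has density at most $R$ with respect to $\nu$.

**Lemma S3.** *For every $J\ge1$, $\Gamma\ge1$ and $\varepsilon>0$, there is $C_1$ with the following property. Let $v$ be a random $S\times J$ matrix with entries in $[0,b]$ under a probability measure $\nu$. Let $d\ge2$ be even, $H\ge\max(2,SJb^2)$, and $R=H^{C_1d}$. Suppose that $\|\mathbb E_\mu v\|_F^2\le\Gamma$ for every $\mu\le R\nu$. Then there are $\mu,\mu'\le R\nu$ such that, with $m=\mathbb E_\mu v$,*
$$
\mathbb E_{\mu'\otimes\mu'}\|v^\top v'-m^\top m\|_F^d\le\varepsilon^d .
$$

*Proof.* We choose a large integer $k$ and then a small $\delta\le1/(2k)$, both depending only on $J,\Gamma,\varepsilon$. Put $r=(H/\delta)^{kd}$, and take $C_1$ so large that $R\ge2r^{1+\Gamma/\delta}$.

*Step 1: energy increment.* Start from $\mu=\nu$. Whenever some $\tilde\mu\le r\mu$ has $\|\mathbb E_{\tilde\mu}v\|_F^2>\|\mathbb E_\mu v\|_F^2+\delta$, replace $\mu$ by $\tilde\mu$. By hypothesis, this stops after at most $\Gamma/\delta$ steps. With $m=\mathbb E_\mu v$ and $q=\|m\|_F^2\le\Gamma$, we then have $\mu\le(R/2)\nu$ and
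$$
\|\mathbb E_{\tilde\mu}v\|_F^2\le q+\delta\quad\text{for all }\tilde\mu\le r\mu.\tag{S7}
$$

*Step 2: sifting.* Let $X=\langle v,v'\rangle\ge0$, with $v,v'$ independent under $\mu$. For a $j$-tuple $\mathbf t$ of matrix positions, let $v_{\mathbf t}$ be the product of the corresponding entries, and put $a_{\mathbf t}=\mathbb E_\mu v_{\mathbf t}$.

Because the entries are nonnegative, $v_{\mathbf t}/a_{\mathbf t}$ is a probability density with respect to $\mu$ whenever $a_{\mathbf t}>0$. Let $m_{\mathbf t}$ be the mean of $v$ under this density. Expanding the powers of $X$ gives
$$
\mathbb EX^j=\sum_{\mathbf t}a_{\mathbf t}^2,\qquad
\mathbb EX^{j+1}=\sum_{\mathbf t:\,a_{\mathbf t}>0}a_{\mathbf t}^2\,\|m_{\mathbf t}\|_F^2 .
$$
If $a_{\mathbf t}\ge b^j/r$, the density is at most $r$ and (S7) applies. For $j<kd$, the remaining tuples contribute at most $H^{j+1}/r^2\le\delta^{j+1}$. Hence $\mathbb EX^{j+1}\le(q+\delta)\mathbb EX^j+\delta^{j+1}$, and by induction
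$$
\mathbb EX^j\le(q+2\delta)^j\qquad(j\le kd).\tag{S8}
$$

*Step 3: the directions of the mean.* Regard $v$ as a vector, and let $\Sigma$ be its covariance under $\mu$. Then
$$
\mathbb EX^2=\|\Sigma+\operatorname{vec}(m)\operatorname{vec}(m)^\top\|_F^2\ge\|\Sigma\|_F^2+q^2 .
$$
By (S8), $\|\Sigma\|_F^2\le8\Gamma\delta$.

Let $P$ be the orthogonal projection of $\mathbb R^S$ onto the column space of $m$. The map $v\mapsto Pv$ is a projection of rank at most $J^2$, so $\mathbb E_\mu\|Pv-m\|_F^2\le J\|\Sigma\|_F$. For small $\delta$, the event $\|Pv-m\|_F\le1/(3k\sqrt\Gamma)$ thus has probability at least $1/2$.

Let $\mu'$ be $\mu$ conditioned on this event, so that $\mu'\le2\mu\le R\nu$. Under $\mu'\otimes\mu'$, almost surely,
$$
\|(Pv)^\top Pv'-m^\top m\|_F\le1/k,\qquad|\langle Pv,Pv'\rangle-q|\le1/k.\tag{S9}
$$

*Step 4: positivity.* Put $\zeta=v-Pv$, $\zeta'=v'-Pv'$ and $Y=\langle\zeta,\zeta'\rangle$. Then $X=\langle Pv,Pv'\rangle+Y$, so (S9) gives $|1+q+Y|\le1+X+1/k$. By (S8) and Minkowski's inequality,
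$$
\mathbb E_{\mu'\otimes\mu'}(1+q+Y)^{kd}\le4(1+q+2/k)^{kd}\le4e^{2d}(1+q)^{kd}.
$$
Every moment $\mathbb E_{\mu'\otimes\mu'}Y^j=\|\mathbb E_{\mu'}\zeta^{\otimes j}\|_F^2$ is nonnegative. We may therefore keep only the term $j=d$ in the binomial expansion of the left side. Since $\binom{kd}{d}\ge k^d$,
$$
\mathbb E_{\mu'\otimes\mu'}Y^d\le4\{e^2(1+\Gamma)/k\}^d .
$$
For any two columns $\zeta_i$ and $\zeta_j$, the Cauchy–Schwarz inequality gives
$$
\mathbb E\langle\zeta_i,\zeta'_j\rangle^d=\langle\mathbb E\zeta_i^{\otimes d},\mathbb E\zeta_j^{\otimes d}\rangle\le\|\mathbb E\zeta^{\otimes d}\|_F^2=\mathbb EY^d .
$$
Finally, $v^\top v'=(Pv)^\top Pv'+\zeta^\top\zeta'$. The $L^d$ norm of $\|v^\top v'-m^\top m\|_F$ is therefore at most $\{1+2e^2J^2(1+\Gamma)\}/k$. This is at most $\varepsilon$ for large $k$. ∎

*Proof of Theorem 2.* Put $H=SJn$. Always $\|\mathcal K(V,V')\|\le CH$. By Lemma S2, there is $C_2$ such that every prior has $\mathrm{Adv}_D\le n^{C_2D}$.

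By (S1), there is a constant $\Gamma\ge1$ such that $\|\mathcal K(V,V)\|\le1$ implies $\|v\|_F^2\le\Gamma$. Choose $\varepsilon$ so that a change of $\varepsilon$ in $v^\top v'$, in Frobenius norm, changes $\mathcal K(V,V')$ by at most $\eta/4$. Let $R$ be given by Lemma S3 for these values, with $b=\sqrt n$ and $d=2D$. Then $R\le n^{C_3D}$. Neither $C_2$ nor $C_3$ depends on the constant in (4).

We claim that, if the constant in (4) is large enough, then
$$
\|\mathcal K(M,M)\|\le1-3\eta/4\quad\text{whenever }M=\mathbb E_\mu V\text{ and }\mu\le n^{(C_2+C_3)D}\,\Pi.\tag{S10}
$$
This is clear if $\|\mathcal K(M,M)\|<1/2$. Otherwise $M$ is itself a weighting. Bilinearity and Jensen's inequality give $\|\mathcal K(M,M)\|^2\le\mathbb E_\mu\|\mathcal K(M,V)\|^2$. Also $\mathrm{SNR}\le CH$, by (S2) with $V'=0$. Therefore
$$
\|\mathcal K(M,M)\|\le\mathbb E_\mu\,\mathrm{SNR}(M,V)\le1-\eta+CH\,n^{(C_2+C_3)D}\,\Pi\{\mathrm{SNR}(M,V)\ge1-\eta\},
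$$
and (S10) follows from (4).

Now let $\nu\le n^{C_2D}\Pi$ be a probability measure. By (S10), Lemma S3 applies to $\nu$. It gives $\mu'\le R\nu$ under which $\mathcal K(V,V')$ is within $\eta/4$, in $L^{2D}$, of a matrix $\mathcal K(M,M)$ as in (S10). Hence
$$
\mathbb E_{\mu'\otimes\mu'}\|\mathcal K(V,V')\|^d\le(1-\eta/2)^d\qquad(d\le D).
$$
Lemma S2, with $\eta/2$ in place of $\varepsilon$, then gives $\mathrm{Adv}_D(\mu')\le C_4$ for a constant $C_4$.

It remains to decompose $\Pi$ into such pieces. Start with the remainder $\Pi$. While the remainder has mass $y\ge n^{-C_2D}$, normalize it to a probability measure $\nu$, take $\mu'$ as above, and subtract $(y/R)\mu'$. The remainder stays nonnegative, and its mass shrinks by the factor $1-1/R$, so the procedure stops.

We have written $\Pi$ as a mixture of priors with advantage at most $C_4$, together with one further prior of weight less than $n^{-C_2D}$. The left sides of (3) are convex in $\Pi$, and hence so is $\mathrm{Adv}_D$. We conclude that $\mathrm{Adv}_D(\Pi)\le C_4+1$. ∎

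## S3 Proof of Theorem 3

(a) Let $C'$ be the constant of Theorem 2 for $\eta/2$. By (S2), there is a finite net $\mathcal V_0\subseteq\mathcal V$ with $\log|\mathcal V_0|\le CS\log n$ such that any list covering $\mathcal V_0$ at level $1-\eta/2$ covers $\mathcal V$ at level $1-\eta$.

Build a list greedily. At each stage, consider the uniform prior on the uncovered part of $\mathcal V_0$. If it satisfies (4) with $\eta/2$ and $C'$, Theorem 2 gives the second alternative. Otherwise, some weighting covers more than a fraction $n^{-C'D}$ of that part, and we add it to the list. If this happens at every stage, $\mathcal V_0$ is covered after at most $1+n^{C'D}\log|\mathcal V_0|\le n^{CD}$ stages.

(b) Let $C'$ be the constant of Theorem 2 for $\eta$. Keep adding weightings for as long as one of them newly covers, at level $1-\eta$, a set of $\Pi$-mass more than $n^{-C'D-1}$. This takes at most $n^{C'D+1}$ steps. If the uncovered set has $\Pi(\mathcal R)>1/n$, then $\Pi(\cdot\mid\mathcal R)$ satisfies (4), and Theorem 2 applies. ∎

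## S4 Proofs of the Corollaries

*Proof of Corollary 1.* (a) The weighting $\sum_b\phi_b$ has $\mathrm{SNR}=gk^2/B$. Apply Theorem 1.

(b) Put $k_0=\lceil(1+\eta)/g\rceil\le k$. If $T_0\subseteq T$ has size $k_0$, the weighting $\sum_{b\in T_0}\phi_b$ has $\mathrm{SNR}=gk_0\ge1+\eta$. A uniformly random set $T_0$ of this size lies in $T$ with probability at least $\{k/(eB)\}^{k_0}$. A list of $\lceil(eB/k)^{k_0}\log n\rceil$ independent draws therefore covers the true schedule with probability at least $1-1/n$. Apply Theorem 1.

(c) Fix a weighting $w$, and put $a_b=\langle w,\phi_b\rangle/(\|w\|\|\phi_b\|)\ge0$. Then $\sum_ba_b^2\le1$ and
$$
\mathrm{SNR}^{1/2}=\sqrt g\sum_{b\in T}a_b .
$$
The mean of this quantity is at most $(gk^2/B)^{1/2}\le\sqrt{1-\eta}-\eta/2$.

The indicators $1(b\in T)$ are negatively associated (Joag-Dev and Proschan, 1983). Hence Chernoff's bound for independent Bernoulli variables with mean $\delta=k/B$ applies. For such a variable $\xi$, the Kearns–Saul inequality (see Berend and Kontorovich, 2013) states that
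$$
\mathbb Ee^{t(\xi-\delta)}\le e^{t^2/(4\sigma)},\qquad\sigma=\frac{\log\{(1-\delta)/\delta\}}{1-2\delta},
$$
with $\sigma$ defined by continuity where necessary. Since $\sigma\ge\max\{2,\log(1/\delta)\}\ge\tfrac12\log(e/\delta)$,
$$
\Pi(\mathrm{SNR}\ge1-\eta)\le\exp\{-\sigma\eta^2/(4g)\}\le\exp(-\eta^2G/8).
$$
Theorem 2 completes the proof. ∎

*Proof of Corollary 2.* (a) By the usual entropy bound for Lipschitz functions, $\mathcal V(\varrho)$ contains a net of size $\exp\{O(\sqrt\Delta)\}$ at distance $\kappa\Delta^{-1/2}$ in the maximum norm. If $w$ is the net point nearest to $\epsilon$, then
$$
\mathrm{SNR}(w,\epsilon)^{1/2}\ge\sqrt\lambda\,(\|w\|-\|w-\epsilon\|)\ge\sqrt{1+\eta}-\kappa .
$$
For small $\kappa$, Theorem 1 applies with $\eta/2$.

(b) Use the constant weighting and the indicators of all windows of $\lceil S\Delta^{-1/3}\rceil$ consecutive times. If the average of $\epsilon$ is at least $2\Delta^{-1/2}$, the constant weighting has $\mathrm{SNR}\ge4$. Otherwise $\max_s\epsilon_s\ge\varrho\Delta^{1/2}/2\ge3\Delta^{-1/3}$. On a window containing the maximum, $\epsilon_s\ge2\Delta^{-1/3}$, so this window has $\mathrm{SNR}\ge4$. Apply Theorem 1.

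(c) Let $\phi_1,\ldots,\phi_B$ be $B=\lfloor\Delta^{1/3+\beta}\rfloor$ identical tents of slope $1/S$ on disjoint windows of length $\lfloor S/B\rfloor$. Then $\|\phi_b\|^2\asymp S/B^3$ and $g\asymp\Delta^{-3\beta}$.

Take $k=\lfloor\tfrac12(B/g)^{1/2}\rfloor\asymp\Delta^{1/6+2\beta}$, which is less than $B$. A sum of $k$ tents has mean square of order $k/B^3\asymp\Delta^{-5/6-\beta}$, so it belongs to $\mathcal V(\varrho)$ when $\kappa$ is small. Moreover, $gk^2/B\le1/4$ and $G\asymp\Delta^{3\beta}\log n$. Corollary 1(c), with $\eta=1/4$, gives the result. ∎
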